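# Optimal Confidence Bounds for Private Regression over Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data search platform Saibot, each owner privatizes its table once, and an untrusted platform fits regressions on joins of the released tables. Huang et al. prove a confidence bound for the regression slope and extend it to a join of two tables with uniformly distributed keys. Later optimal rates for regression across owners assume that the rows are already aligned.

We determine the optimal error when the join keys are private. The result covers every connected join query over tables of bounded degree, and two-table joins of any degree. Up to constants, the error is a maximum over the fractional edge packings of the query. A new mechanism attains it with pure differential privacy, and on large key domains no $(\epsilon,\delta)$-private scheme with $\delta\le 1/n$ does better. For the joins that Huang et al. analyze, their bound improves by a factor of $\ln(1/\delta)/\epsilon$. For a triangle join with $n$ rows per table and $\Theta(n)$ results, the optimal error is $\Theta(\min\{1,n^{-1/4}\epsilon^{-3/2}\})$, whereas the noise of their mechanism exceeds the size of the join.

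## 1 Introduction

A data search platform looks for tables that improve a requester's model when joined with its training data. Saibot [1] makes this search differentially private (DP). Its Factorized Privacy Mechanism (FPM) has each owner publish noisy sums for every value of the join key. The platform multiplies these sums to fit a regression on any candidate join, at no further privacy cost.

The main accuracy theorem of [1] bounds the distance between the private slope $\tilde\beta$ and the non-private slope $\hat\beta$. With probability $1-p$,

$$|\tilde\beta-\hat\beta|\le \tau_2+\frac{\tau_1}{1-\tau_1}\big(|\hat\beta|+\tau_2\big). \tag{1}$$

For two tables of $n$ rows bounded by $B$, in which each of $d$ keys occurs exactly $n/d$ times, it gives

$$\tau_1=O\!\left(\frac{B^4\sqrt d\,\ln(1/\delta)\ln(1/p)}{\epsilon^2 n\,\hat\sigma_x^2}\right),\qquad \tau_2=O\!\left(\frac{B^4\ln(1/\delta)\ln(1/p)}{\epsilon^2\sqrt d\,\hat\sigma_x^2}\right). \tag{2}$$

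A better split of the budget replaces $B^4$ by $B^2$. These bounds do not cover skewed keys, sparse keys, or joins on several attributes, and they come with no lower bound.

Other work settles parts of the two-table case. Optimal rates are known, up to logarithms, when two owners hold aligned rows [2, 3]. Private count sketches give upper bounds for two tables with unaligned keys [4, 5].

How accurate can a regression over a general join be, if each table is released once and its keys are private? We show that a linear program on the query gives the answer. Our contributions are the following.

- We give the Hashed Privacy Mechanism (HPM). It satisfies pure DP, and its error does not depend on the key domains.
- We prove (1) for every connected join query, with no assumption of uniform keys (Theorem 3). In the setting of (2), both parameters shrink by a factor of $\ln(1/\delta)/\epsilon$, even against the optimized FPM.
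- We prove a matching lower bound for all one-shot schemes (Theorem 4). It allows different table sizes and budgets.
- We identify the queries that can be learned at all. For degree-one tables of equal size and a fixed budget, the error can tend to zero exactly when the fractional edge packing number is below 2.

**Note:** Full proofs are in the appendices. Section 4.2 states the limits of the optimality claim.

## 2 Private Regression over Joins

### 2.1 The Non-Private Problem

**Data Model.** A query is a natural join $R_1\Join\dots\Join R_k$ of $k\ge2$ relations, each a multiset of rows. Let $V$ be the set of join attributes, each of which occurs in at least two relations. Let $V_i\subseteq V$ be those of $R_i$. Two relations are adjacent if they share an attribute, and we assume that this graph is connected. A *two-table join* has $k=2$ and one, possibly composite, join attribute.

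The size $n_i=|R_i|$ is public. So is an integer *degree bound* $m_i\le n_i$: no value of a join attribute occurs more than $m_i$ times in $R_i$. The degree bound is used only for accuracy. Constants $c,C$, and those in $O(\cdot)$, depend only on $k$ and $|V|$.

**Regression.** A feature $x$ and a target $y$ take values in $[-B,B]$. Each is a column of one relation, possibly the same one. The join has $N$ rows, on which $x$ has empirical variance $\hat\sigma_x^2$ and covariance $\hat\sigma_{xy}$ with $y$. The least-squares slope is $\hat\beta=\hat\sigma_{xy}/\hat\sigma_x^2$.

### 2.2 Differential Privacy Primer

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(R)\in S]\le e^\epsilon\Pr[\mathcal M(R')\in S]+\delta$ for all events $S$ and all $R,R'$ that differ by replacing one row. We use two standard facts [9].

- Adding independent Laplace noise of scale $\Delta/\epsilon$ to a vector of $\ell_1$-sensitivity $\Delta$ is $(\epsilon,0)$-DP.
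- For relations that differ in $q$ rows, the DP inequality holds with parameters $(q\epsilon,\,qe^{q\epsilon}\delta)$.

### 2.3 The Private Problem

**Trust Model.** We follow the trust model of [1] and allow a public random seed that is independent of the data. In a *one-shot scheme*, owner $i$ publishes one message computed from $R_i$, the seed, and its own independent coins. For every seed, the message is $(\epsilon_i,\delta_i)$-DP on all relations of size $n_i$, where $0<\epsilon_i\le1$. The platform computes $\tilde\beta$ from the messages and the seed.

**Definition 1 (Confidence Bound [1]).** For a scheme and a database, $\mathrm{CB}(p)=\inf\{b:\Pr[|\tilde\beta-\hat\beta|\le b]\ge1-p\}$.

**Problem 1.** Let $\mathcal D(T)$ be the set of databases with the given sizes and degree bounds that satisfy $N\hat\sigma_x^2\ge B^2T$ and $|\hat\beta|\le1$. Find the one-shot scheme that minimizes the largest value of $\mathrm{CB}(1/3)$ on $\mathcal D(T)$.

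When $\hat\sigma_x^2$ is of order $B^2$, one can think of $T$ as the size of the join.

## 3 Hashed Privacy Mechanism

We first define the quantity that governs the error. We then give the mechanism and compare it with earlier ones.

### 3.1 Edge Packing Primer

A *fractional edge packing* is a vector $u\in[0,1]^k$ with $\sum_{i:A\in V_i}u_i\le1$ for every $A\in V$. The *packing number* $\nu^*$ is the largest value of $\sum_i u_i$. Define

$$\Gamma(\epsilon)=\max_{u\text{ a packing}}\ \prod_{i=1}^k (n_im_i)^{u_i/2}\,\epsilon_i^{\,u_i-1}. \tag{3}$$

**Example 1.** For a two-table join, the maximum is attained at $(1,0)$, $(0,1)$ or $(0,0)$, so

$$\Gamma(\epsilon)=\max\left\{\frac{\sqrt{n_1m_1}}{\epsilon_2},\ \frac{\sqrt{n_2m_2}}{\epsilon_1},\ \frac1{\epsilon_1\epsilon_2}\right\}.$$

For any query with $n_i=n$, $m_i=1$ and $\epsilon_i=\epsilon\ge n^{-1/2}$, we have $\Gamma(\epsilon)=n^{\nu^*/2}\epsilon^{\nu^*-k}$.

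### 3.2 The Mechanism

Rescale $x$ and $y$ so that $B=1$. The slope is a function of five sums $s_\phi$ over the join, one for each monomial $\phi\in\{1,x,y,x^2,xy\}$. Each monomial factors as $\prod_i\phi_i(t_i)$, where $\phi_i(t_i)\in[-1,1]$ depends only on the row $t_i$ of $R_i$.

HPM hashes each relation into a grid that is just fine enough for hash collisions to cost no more than the privacy noise. A linear program divides the hash bits among the attributes, as in the Shares algorithm for parallel joins [6, 7]. Random phases cancel false matches, as in sketches for joins and subgraphs [10, 11, 12].

**Seed.** For each attribute $A$ and value $v$, the seed contains a random bit string $h_A(v)$ and phases $\zeta_{A,1}(v),\zeta_{A,2}(v),\dots$ in $\{\pm1,\pm\sqrt{-1}\}$. All are uniform and independent. If $q$ relations contain $A$, we rank them $1,\dots,q$. The relation $R_i$ of rank $a$ has *role* $(a,q)$ and uses the phase

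$$\omega_{iA}(v)=\begin{cases}\zeta_{A,a}(v)&a<q,\\[2pt] \overline{\zeta_{A,1}(v)\cdots\zeta_{A,q-1}(v)}&a=q.\end{cases}$$

**Layouts.** Owner $i$ publishes at most $g_i\ge1$ layouts, where $g_i$ is public. Put

$$L=\lceil8\ln(10/p)\rceil,\qquad \sigma_i=g_iL/\epsilon_i,\qquad \Lambda_i=\max\{0,\lceil\log_2(n_im_i/\sigma_i^2)\rceil\}.$$

A *layout* specifies the set $V_i$ and, for each $A\in V_i$, a role and an integer depth $\ell_{iA}\ge0$, with $\sum_{A\in V_i}\ell_{iA}=\Lambda_i$. The *cell* of a row $t$ consists of the first $\ell_{iA}$ bits of $h_A(t[A])$ for each $A\in V_i$.

**Algorithm 1 (owner $i$).** For each of $L$ independent seeds, each layout, each monomial, and each of the $2^{\Lambda_i}$ cells $c$, publish

$$S_i[c]=\eta_i[c]+\sum_{t\in R_i\text{ with cell }c}\phi_i(t)\prod_{A\in V_i}\omega_{iA}(t[A]).$$

The real and imaginary parts of all the $\eta_i[c]$ are independent Laplace variables of scale $10\sigma_i$.

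**Algorithm 2 (platform).**

1. Minimize $\sum_A\lambda_A$ subject to $\lambda\ge0$ and $\sum_{A\in V_i}\lambda_A\ge\Lambda_i$ for all $i$. Select for each relation a layout with the query's roles and with $\ell_{iA}\le\lceil\lambda_A\rceil$. Let $\ell_A=\max_i\ell_{iA}$.
2. For each seed and monomial, compute $Y=\sum_b\prod_iS_i[b_i]$. Here $b$ ranges over $\prod_A\{0,1\}^{\ell_A}$, and $b_i$ is its truncation to the layout of $R_i$.
3. Let $\tilde s_\phi$ be the median of the $L$ values of $\operatorname{Re}Y$.
4. Clip the ratios $\tilde s_\phi/\tilde s_1$ to $[-1,1]$ and use them as moments to compute $\tilde\beta=\tilde\sigma_{xy}/\tilde\sigma_x^2$. Return 0 if a denominator is not positive.

**Reuse.** Step 1 uses only public parameters, so $g_i=1$ suffices if the query and these parameters are known in advance. Otherwise the owner publishes every possible layout. For a table with $r$ join attributes and queries with at most $K$ tables, we can take

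$$g_i=(2K^2)^r(2\log_2n_i+2)^{r-1},$$

because $\Lambda_i\le2\log_2n_i+1$. For tables with one join key, which is the input format of FPM, $g_i$ depends only on $K$. One release then serves all future partners, whatever their sizes and budgets, at a constant-factor loss.

**Theorem 1.** *Algorithm 1 is $(\epsilon_i,0)$-DP.*

*Proof.* Fix the seeds. There are at most $5g_iL$ arrays. A row contributes at most 1 in absolute value to one real coordinate of each array. Replacing it therefore has $\ell_1$-sensitivity at most $10g_iL=10\sigma_i\epsilon_i$. ∎

Let $\epsilon_i'=\epsilon_i/(g_iL)$. Put $\kappa=1$ for two-table joins, and $\kappa=\prod_i\max\{1,m_i\epsilon_i'\}$ otherwise.

**Proposition 2 (Error of the Sums).** *With probability at least $1-p/2$, all five estimates satisfy $|\tilde s_\phi-s_\phi|\le C\kappa\,\Gamma(\epsilon')$.*

The proof is in Appendix A.

### 3.3 Comparison with Other Mechanisms

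**FPM.** Suppose each relation is grouped by $V_i$. FPM's estimate of the join size contains a sum of products of $k$ noise variables, which is uncorrelated with all its other terms. Its standard deviation is therefore at least of order

$$\prod_{A\in V}|\mathrm{dom}(A)|^{1/2}\Big/\prod_i\epsilon_i. \tag{4}$$

No sharper analysis of FPM can remove this term.

**Private CountSketch.** On two tables, HPM is a private count sketch, whose inner products Pagh and Sejer [4] analyze for a common width. HPM lets each owner choose its width without knowing its partner, and Theorem 4 shows that the resulting error is optimal.

## 4 Linear Regression Analysis

We now state the confidence bound, show that it is optimal, and remove the degree bound for two tables.

### 4.1 The Confidence Bound

**Theorem 3 (Confidence Bound of $\tilde\beta$).** *For any connected query, let*

$$\tau=\frac{C\kappa B^2\,\Gamma(\epsilon')}{N\hat\sigma_x^2}.$$

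*If $\tau<1$, then HPM satisfies*

$$\mathrm{CB}(p)\le\tau+\frac{\tau}{1-\tau}\big(|\hat\beta|+\tau\big).$$

*For a two-table join with $g_i=O(1)$, one may take*

$$\tau=\frac{CB^2\ln(2/p)}{N\hat\sigma_x^2}\left(\frac{\sqrt{n_1m_1}}{\epsilon_2}+\frac{\sqrt{n_2m_2}}{\epsilon_1}\right). \tag{5}$$

The proof is in Appendix B.

**Remark.** In the setting of (2), $N=n_im_i=n^2/d$. Huang et al. also debias the slope, which amounts to multiplying the covariance by $(n-1)/(d-1)$. With the same rescaling, HPM satisfies (1) with

$$\tau_1=O\!\left(\frac{B^2\sqrt d\,\ln(2/p)}{\epsilon n\,\hat\sigma_x^2}\right),\qquad\tau_2=O\!\left(\frac{B^2\ln(2/p)}{\epsilon\sqrt d\,\hat\sigma_x^2}\right),$$

and with $\delta=0$.

**Extension to Unions and More Features.** Joins distribute over unions, so for a join of unions the bounds of Proposition 2 add over the parts, as do the failure probabilities. For a fixed number of features, the owners sketch all monomials of order at most two. Theorem 3 then holds in Euclidean norm, with $\hat\sigma_x^2$ replaced by the least eigenvalue of the feature covariance. The constants then also depend on the number of features.

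### 4.2 Optimality

Let $M=\prod_im_i$ and $N_{\max}=M\min_i(n_i/m_i)$. By connectivity, no join has more than $N_{\max}$ rows.

**Theorem 4 (Lower Bound).** *There are constants $c_0,c,C>0$ with the following property. Suppose that*

- *the query is a two-table join, or $m_i\le1/\epsilon_i$ for all $i$;*
- *$\delta_i\le1/n_i$ for all $i$, and $M\le T\le c_0N_{\max}$;*
- *every join attribute has a domain of size at least $C(\sum_in_i)^2$.*

*Then every one-shot scheme has $\mathrm{CB}(1/3)\ge c\min\{1,\Gamma(\epsilon)/T\}$ on some database in $\mathcal D(T)$.*

*Proof Sketch.* Following Kallaugher, Kapralov and Price [8], we plant join results among decoy rows and give each owner one sign per planted result. We arrange that the slope depends only on the products of these signs. An owner's message is limited in two ways. Privacy bounds its response to any one planted result. The decoys bound its response to any weighted average over the possible locations of that result. A vector-valued form of Finner's inequality combines these limits, with weights $1-u_i$ and $u_i$, for every packing $u$. Appendices C and D give the full proof.

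**Corollary 5.** *Under the assumptions of Theorem 4, the optimal value of Problem 1 is*

$$\Theta\big(\min\{1,\ \Gamma(\epsilon)/T\}\big).$$

*Proof.* Take $p=1/3$ and $g_i=1$. Then $\kappa=1$ and $\tau\le C\Gamma(\epsilon)/T$ on $\mathcal D(T)$. If this bound is at most $1/2$, Theorem 3 gives error at most $4\tau$. Otherwise the constant estimate 0 has error at most 1. Theorem 4 gives the other direction. ∎

**Scope.** The rate is sharp for a fixed query and constant $p$, and the constants grow quickly with $k$. HPM takes $p$ as an input. We do not show that its logarithmic factors in $1/p$ are needed, nor those for reusing tables with several join attributes. Beyond two-table joins, degrees above $1/\epsilon_i$ are covered only by the upper bound. The lower bound does not address small key domains or interaction between owners.

### 4.3 Optimization: Sizing the Sketch from the Data

For a two-table join on $A$, the owners need not declare a degree bound. For each monomial, let $a_i(v)$ be the sum of $\phi_i(t)$ over the rows of $R_i$ with $t[A]=v$. Owner $i$ releases the five norms $\|a_i\|_2$ with Laplace noise of scale $20/\epsilon_i$. It then runs Algorithm 1 with budget $\epsilon_i/2$, using for each monomial the square of the noisy norm in place of $n_im_i$.

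**Proposition 6.** *This mechanism is $(\epsilon_i,0)$-DP. With $g_i=O(1)$ and probability at least $1-p$, each sum has error*

$$O\!\left(\frac{L\|a_1\|_2}{\epsilon_2}+\frac{L\|a_2\|_2}{\epsilon_1}+\frac{L^2}{\epsilon_1\epsilon_2}\right).$$

The proof is in Appendix A. We always have $\|a_i\|_2^2\le n_im_i$. If the values $\phi_i(t)$ are independent and centered, then $\mathbb E\|a_i\|_2^2\le n_i$ whatever the degrees. The bound for centered data in [1, Appendix D] grows with $\sqrt d$.

## 5 Evaluating the Rates

We report no experiments, and instead evaluate the bounds on some small queries. The table takes $n_i=n$, $m_i=1$, $\epsilon_i=\epsilon\ge n^{-1/2}$ and $T=c_0n$. The FPM column is (4) for domains of size $n$, the most favorable case. The last column is from Corollary 5 and is capped at 1.

| Query | $\nu^*$ | FPM error in the count, at least | HPM error in the sums | Optimal slope error |
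|---|---|---|---|---|
| $R_1[A]\Join R_2[A]$ | $1$ | $n^{1/2}\epsilon^{-2}$ | $n^{1/2}\epsilon^{-1}$ | $n^{-1/2}\epsilon^{-1}$ |
| The four triples of four attributes | $4/3$ | $n^2\epsilon^{-4}$ | $n^{2/3}\epsilon^{-8/3}$ | $n^{-1/3}\epsilon^{-8/3}$ |
| Triangle | $3/2$ | $n^{3/2}\epsilon^{-3}$ | $n^{3/4}\epsilon^{-3/2}$ | $n^{-1/4}\epsilon^{-3/2}$ |
| $R_1[A]\Join R_2[A,A']\Join R_3[A']$ | $2$ | $n\epsilon^{-3}$ | $n\epsilon^{-1}$ | $1$ |

The first row agrees with the known rate for aligned data [2, 3].

**Learnable Queries.** For fixed $\epsilon$, the optimal error is $\Theta(\min\{1,n^{\nu^*/2-1}\})$. It tends to zero exactly when $\nu^*<2$. The last row is a natural search request: one requester joins two providers on different keys. No one-shot scheme is consistent for it in the worst case.

**Unequal Tables.** For two degree-one tables with $n_1\le n_2$, a common budget, and $T=c_0n_1$, the optimal error is $\Theta(\min\{1,\sqrt{n_2}/(\epsilon n_1)\})$. A requester therefore needs many more than $\sqrt{n_2}/\epsilon$ rows to obtain a small error with a provider of size $n_2$. This effect does not arise for aligned rows.

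## 6 Related Works

**Private Regression on One Table.** Perturbing sufficient statistics is well studied [16, 17]. For a single table, five Laplace-perturbed sums and the calculation of Appendix B give $\tau=O(B^2\ln(2/p)/(\epsilon n\hat\sigma_x^2))$. We regard this case as known.

**Vertically Partitioned Data.** McGregor et al. [18] prove a lower bound of nearly $\sqrt n$ for two-party inner products. Chakraborty, Auddy and Cai study correlation [2] and regression [3] using noisy batch means and Fisher information, and [19] treats covariance matrices. Their batching balances signal against noise as our cells do. These works assume two owners with aligned rows. Between them they also treat growing dimension and interaction, which we do not.

**Private Sketches.** Noisy hashed counters have been used for set overlaps [20], point queries [21], joins with a receiver's own data [5], and two-table join sizes [4].

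**Hashing for Multi-Way Joins.** Grids of signed counters are a known tool for join estimation; see [22]. Edge packings determine the load of one-round parallel joins [7]. Their dual, the fractional vertex cover, governs the sketching complexity of subgraph counting [8]. We borrow the linear program and the planted-parity instance from these works. Their lower bounds limit message length, whereas a private message can be arbitrarily long.

**Other Trust Models.** Joins have been studied with a trusted curator of all tables [23], and subgraph counts with a separate release from each vertex [24]. To our knowledge, the rate (3) for one release per table is new.

## 7 Conclusions

Fractional edge packings determine the error of regression over bounded-degree tables that are privatized separately. HPM attains this error with pure DP, improves the Saibot confidence bound, and extends it to all connected joins. The optimal dependence on $p$, and the rate for multi-way joins with large degrees, remain open.

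## A Error Analysis

### Proof of Proposition 2

Fix one of the $L$ repetitions and one monomial. We show that

$$\mathbb E|Y-s_\phi|^2\le C\kappa^2\,\Gamma(\epsilon')^2. \tag{6}$$

**Expansion.** Expand the product in $Y$. Each relation in some set $I\subseteq[k]$ contributes a row $t_i$, and the others contribute noise. Say that $\mathbf t=(t_i)_{i\in I}$ *fits* $b$ if each $t_i$ has cell $b_i$. Then $Y=\sum_{I,\mathbf t}Y_{I,\mathbf t}$, where

$$Y_{I,\mathbf t}=\prod_{i\in I}\Big(\phi_i(t_i)\prod_{A\in V_i}\omega_{iA}(t_i[A])\Big)\sum_{b:\ \mathbf t\text{ fits }b}\ \prod_{i\notin I}\eta_i[b_i].$$

Call an attribute *closed* for $(I,\mathbf t)$ if all relations containing it lie in $I$ and their rows agree on it. Otherwise call it *open*.

If all attributes are closed, then $\mathbf t$ is a row of the join. Its phases multiply to 1. Exactly one $b$ fits, because a relation of depth $\ell_A$ determines the $A$-component of $b$. These terms sum to $s_\phi$. So $Y-s_\phi$ is the sum of the terms that have an open attribute.

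**Correlated pairs.** Consider $\mathbb E[Y_{I,\mathbf t}\overline{Y_{I',\mathbf t'}}]$. If $I\ne I'$, some relation contributes exactly one noise factor, and the mean is zero. So let $I=I'$.

Fix an attribute $A$ and a value $v$, and index the $q$ relations containing $A$ by rank. Put $e_a=\mathbf 1[t_a[A]=v]-\mathbf 1[t'_a[A]=v]$, with $e_a=0$ for relations outside $I$. The phases of $v$ contribute $\prod_{a<q}\zeta_{A,a}(v)^{e_a-e_q}$. The exponents lie in $[-2,2]$, so the mean vanishes unless $e_1=\dots=e_q$.

Suppose this equality holds for every $v$. If the common value is always 0, then $\mathbf t$ and $\mathbf t'$ agree on $A$. Otherwise all $q$ relations lie in $I$ and $t_1[A]\ne t'_1[A]$. Applying the equality to these two values shows that $\mathbf t$ and $\mathbf t'$ are both constant on $A$. Hence a pair contributes only if

> $(*)$ $\mathbf t'$ agrees with $\mathbf t$ on every attribute open for $\mathbf t$, and is constant on every closed one.

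**Weight of a pair.** Since $\mathbb E|\eta_i[c]|^2=400\sigma_i^2$, a pair satisfying $(*)$ contributes at most $\prod_{i\notin I}400\sigma_i^2$ times

$$\sum_{b,b'}\Pr[\mathbf t\text{ fits }b,\ \mathbf t'\text{ fits }b']\prod_{i\notin I}\mathbf 1[b_i=b_i']. \tag{7}$$

This sum factors over the attributes. For each value $v$ that $\mathbf t$ takes on $A$, let $\ell_A(v)=\max\{\ell_{iA}:t_i[A]=v\}$. We claim that the factor of $A$ is $2^{\ell_A}\prod_v2^{-\ell_A(v)}$.

- If $A$ is closed, exactly one pair of $A$-components qualifies for every outcome of the hash. The factor is 1, as claimed.
- If $A$ is open, a relation of depth $\ell_A$ forces the two $A$-components to be equal, whether it contributes a row or noise. For each of the $2^{\ell_A}$ choices, the distinct values $v$ must independently match a prefix of length $\ell_A(v)$.

Link two relations in $I$ if their rows in $\mathbf t$ agree on some shared attribute. Call the least index of each connected component its *root*. Distinct roots have distinct values on every attribute they share. With $W=2^{\sum_A\ell_A}$, the sum (7) is therefore at most $W\prod_{\text{roots }i}2^{-\Lambda_i}$.

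**Number of pairs.** Fix $I$ and the pattern of equalities among the key values in $\mathbf t$. There are $O(1)$ such choices. A root has at most $n_i$ possible rows. Along a spanning tree of its component, every other relation has at most $m_i$.

Given $\mathbf t$, at most $\prod_{i\in I}m_i$ choices of $\mathbf t'$ satisfy $(*)$. To see this, choose the rows in order of distance from the nonempty set of relations that have an open attribute. At distance zero, an open attribute has a prescribed value. Any other relation shares a closed attribute with a nearer relation. That relation lies in $I$ and already has its row, so again one value is prescribed.

Together, these bounds show that one pattern contributes at most

$$CW\prod_{i\notin I}\sigma_i^2\prod_{\text{roots }i}n_im_i2^{-\Lambda_i}\prod_{\text{other }i\in I}m_i^2\ \le\ C\kappa^2W\prod_{i=1}^k\sigma_i^2.$$

Here we used $n_im_i2^{-\Lambda_i}\le\sigma_i^2$ and $\sigma_i=1/\epsilon_i'$. In a two-table join, the only attribute is open, so every member of $I$ is a root and $\kappa=1$ suffices.

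**Duality.** By linear programming duality, $\sum_A\lambda_A=\max_u\sum_iu_i\Lambda_i$, where $u$ ranges over packings. We may take $u_i=0$ when $\Lambda_i=0$. For the other relations, $2^{\Lambda_i}\le2n_im_i/\sigma_i^2$. Since $\ell_A\le\lambda_A+1$,

$$W\prod_i\sigma_i^2\le2^{|V|+k}\max_u\prod_i(n_im_i)^{u_i}\sigma_i^{2(1-u_i)}=2^{|V|+k}\,\Gamma(\epsilon')^2.$$

This proves (6). By Markov's inequality, each repetition is within $C\kappa\Gamma(\epsilon')$ of $s_\phi$ with probability at least $3/4$. By Hoeffding's inequality, each of the five medians fails with probability at most $e^{-L/8}\le p/10$. ∎

### Proof of Proposition 6

Each of the five norms has sensitivity at most 2, so releasing them costs $\epsilon_i/2$. Privacy follows from Theorem 1 and sequential composition.

With probability at least $1-p/2$, all ten noisy norms are within $(20/\epsilon_i)\ln(20/p)=O(\sigma_i)$ of the true ones. Condition on such values. Then $2^{\Lambda_i}=\Theta(1+\|a_i\|_2^2/\sigma_i^2)$.

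In the expansion above, merge the rows of $R_i$ with key $v$ into one row of weight $a_i(v)$. By $(*)$, distinct error terms are now uncorrelated. The same weights give

$$\mathbb E|Y-s_\phi|^2\le2^{\max\{\Lambda_1,\Lambda_2\}}\prod_{i=1}^2\big(2^{-\Lambda_i}\|a_i\|_2^2+400\sigma_i^2\big)\le C\big(\sigma_2^2\|a_1\|_2^2+\sigma_1^2\|a_2\|_2^2+\sigma_1^2\sigma_2^2\big).$$

The median step is unchanged, and $\sigma_i=O(L/\epsilon_i)$. ∎

## B Proof of the Confidence Bound

Rescaling $x$ and $y$ together changes neither the slope nor $\tau$, so let $B=1$. Suppose that all five sums have error at most $E$, the bound of Proposition 2. Put $\tau=12E/(N\hat\sigma_x^2)$.

If $\tau<1$, then $E<N/12$, so $\tilde s_1\ge N/2$. Since $|s_\phi|\le N$,

$$\left|\frac{\tilde s_\phi}{\tilde s_1}-\frac{s_\phi}N\right|\le\frac{|\tilde s_\phi-s_\phi|+|\tilde s_1-N|}{\tilde s_1}\le\frac{4E}N.$$

Clipping does not increase this error, and a product of two clipped moments has error at most $8E/N$. The variance and covariance therefore have error at most $\tau\hat\sigma_x^2$. Now

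$$\tilde\beta-\hat\beta=(\tilde\sigma_x^2)^{-1}\big[(\tilde\sigma_{xy}-\hat\sigma_{xy})-(\tilde\sigma_x^2-\hat\sigma_x^2)\hat\beta\big].$$

So errors of $\tau_1\hat\sigma_x^2$ in the variance and $\tau_2\hat\sigma_x^2$ in the covariance give $|\tilde\beta-\hat\beta|\le(\tau_2+\tau_1|\hat\beta|)/(1-\tau_1)$, which is (1). Taking $\tau_1=\tau_2=\tau$ proves the first claim. Taking $\tau_2=\tau(n-1)/(d-1)$ covers the debiased slope. The same identity holds for covariance matrices, which gives the extension to more features.

For (5), we must drop the term $\sigma_1\sigma_2$ from $\Gamma(\epsilon')$. If this term is the largest of the three, then $\sigma_2\ge\sqrt{n_2m_2}$. Hence $\sigma_2\sqrt{n_1m_1}\ge\sqrt{n_1m_2\cdot n_2m_1}\ge N$. For large enough $C$, the quantity (5) is then at least 1, and nothing is claimed. ∎

## C A Finner Inequality for Vectors

We write $\preceq$ for the positive semidefinite (PSD) order and set $X^0=I$. We use the **Lieb–Ando theorem** [14, 15]: for $a,b\ge0$ with $a+b\le1$, the map $(X,Y)\mapsto X^a\otimes Y^b$ is jointly concave on PSD matrices with respect to $\preceq$. The map is also monotone, by the Löwner–Heinz inequality.

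It follows that $\bigotimes_{i\le q}X_i^{u_i}$ is jointly concave whenever $u_i\ge0$ and $\sum_iu_i\le1$. Indeed, let $a=\sum_{i<q}u_i$. If $a>0$, write the map as $\big(\bigotimes_{i<q}X_i^{u_i/a}\big)^a\otimes X_q^{u_q}$ and use induction. The case $a=0$ is immediate.

The next proof follows the usual induction for Finner's inequality [13], with this concavity in place of Hölder's inequality.

**Lemma 7.** *Let $z=(z_A)_{A\in V}$ have independent coordinates with finite ranges. Let $f_i(z)$ be a vector in a real Hilbert space that depends only on the coordinates in $V_i$. Suppose that*

$$\|f_i(z)\|\le\alpha_i\ \text{ for all }z,\qquad\|\mathbb E[\psi f_i]\|\le\gamma_i\ \text{ for all real }\psi(z_{V_i})\text{ with }\mathbb E\psi^2\le1.$$

*Then for every fractional edge packing $u$,*

$$\Big\|\mathbb E\bigotimes_if_i(z)\Big\|\le\prod_i\alpha_i^{1-u_i}\gamma_i^{u_i}.$$

*Proof.* Each $f_i$ takes finitely many values, so we may work in finite dimension. Put $X_i=f_if_i^\top$. The second hypothesis says that $\mathbb EX_i\preceq\gamma_i^2I$. The first gives $X_i\preceq\alpha_i^{2(1-u_i)}X_i^{u_i}$.

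Average over one coordinate $z_A$. The factors with $A\notin V_i$ are constant and PSD, and the exponents of the others sum to at most 1. By concavity,

$$\mathbb E_{z_A}\bigotimes_iX_i^{u_i}\preceq\bigotimes_i(\mathbb E_{z_A}X_i)^{u_i}.$$

This step uses only that each $X_i$ is PSD and depends on $z_{V_i}$, so we can repeat it for every attribute. We obtain $\mathbb E\bigotimes_iX_i^{u_i}\preceq\bigotimes_i(\mathbb EX_i)^{u_i}\preceq\prod_i\gamma_i^{2u_i}I$. With $F=\bigotimes_if_i$,

$$(\mathbb EF)(\mathbb EF)^\top\preceq\mathbb E[FF^\top]=\mathbb E\bigotimes_iX_i\preceq\prod_i\alpha_i^{2(1-u_i)}\gamma_i^{2u_i}\,I.$$

The left side has operator norm $\|\mathbb EF\|^2$. ∎

## D Proof of the Lower Bound

Write $\Gamma=\Gamma(\epsilon)$. The constant $c_0\le1/(6\cdot2^k)$ is fixed at the end.

### D.1 Parameters

We choose a packing $u$ that attains $\Gamma$, and integer multiplicities $1\le j_i\le m_i$.

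- If $m_i\epsilon_i\le1$ for all $i$, take any maximizer $u$ and $j_i=m_i$.
- Otherwise the query is a two-table join, and $\sqrt{n_im_i}\ge m_i>1/\epsilon_i$ for some $i$. So $(0,0)$ is not a maximizer. Relabel the tables so that $u=(1,0)$ is one. Take $j_1=m_1$ and $j_2=\min\{m_2,\lfloor1/\epsilon_2\rfloor\}$.

In both cases,

$$\Gamma=\prod_i(n_ij_i)^{u_i/2}\epsilon_i^{u_i-1},\qquad j_i\epsilon_i\le1\ \text{ whenever }u_i<1. \tag{8}$$

Put $J=\prod_ij_i$ and $\mu=\min_in_i/j_i$. We claim that

$$\mu\ge1/c_0,\qquad\Gamma/J\ge c_0^{-1/2},\qquad J\mu\ge\min\{T,\Gamma/2\}. \tag{9}$$

The first holds because $M\le c_0N_{\max}$ gives $n_i/m_i\ge1/c_0$. For the second, the packing $(1,0,\dots,0)$ gives $\Gamma\ge\sqrt{n_1m_1}\prod_{i>1}\epsilon_i^{-1}\ge J\sqrt{n_1/m_1}$.

For the third, if all $j_i=m_i$ then $J\mu=N_{\max}\ge T$. Otherwise $j_2\ge1/(2\epsilon_2)$ and $J\mu=\min\{n_1j_2,n_2m_1\}$. Here $n_1j_2\ge\Gamma/2$ and $n_2m_1\ge N_{\max}\ge T$.

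### D.2 The Hard Databases

**Gadgets.** Let $D=100|V|(\sum_in_i)^2$. For a location $z\in[D]^{V_i}$ and a sign $s$, we define a multiset $G_i(z,s)$ of $2^kj_i$ rows. For each $\pi\in\{\pm1\}^k$ with $\pi_i=s$, and each $a\in\{\pm1\}$, it contains $j_i$ copies of the row with

- key value $(z_A,\pi,a)$ in each attribute $A\in V_i$;
- $x=aB$, if $R_i$ has the column $x$;
- $y=aB\prod_l\pi_l$, if $R_i$ has the column $y$.

Take $z\in[D]^V$ and $s\in\{\pm1\}^k$, and join the gadgets $G_i(z_{V_i},s_i)$. By connectivity, joining rows must share $(\pi,a)$, which forces $\pi=s$. The join thus has $J$ copies of each of the two rows $(x,y)=\pm(B,\ B\prod_is_i)$.

**Databases.** Put

$$H_i=\Big\lfloor\frac{n_i}{3\cdot2^kj_i}\Big\rfloor,\qquad P=\min\{\lfloor T/J\rfloor,H_1,\dots,H_k\},\qquad P_0=\lceil T/M\rceil.$$

All of these are at least 1. For $\xi\in\{\pm1\}^P$, build a random database from four independent parts.

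1. *Planted gadgets.* For each $l\le P$, draw a uniform $z\in[D]^V$ and a uniform $s$ with $\prod_is_i=\xi_l$. Add $G_i(z_{V_i},s_i)$ to each $R_i$.
2. *Decoys.* Add to each $R_i$ a further $H_i$ gadgets with independent uniform locations and signs.
3. *Padding.* Plant $P_0$ more gadgets with multiplicities $m_i$ and all signs $+1$, at distinct fixed locations outside $[D]$.
4. *Filler.* Bring each $R_i$ to size $n_i$ with fixed rows whose key values occur nowhere else.

Each of the first three parts uses at most $n_i/3$ rows. For the padding, this follows from $P_0\le2T/M\le2c_0n_i/m_i$. The assumed domains are large enough to hold all the key values.

With probability at least $0.99$, the independently drawn locations are distinct in every attribute. On this event, the degree bounds hold, and only rows from the same planted or padding gadget join. Then $N=2(PJ+P_0M)\ge T$, both means are zero, $\hat\sigma_x^2=B^2$, and

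$$\hat\beta=\beta_\xi:=\frac{J\sum_l\xi_l+P_0M}{PJ+P_0M}. \tag{10}$$

So the database lies in $\mathcal D(T)$. The denominator in (10) is at most $3T$.

### D.3 Flipping One Parity

Fix a one-shot scheme, and let $\mathbb P_\xi$ be the joint law of the seed and the messages.

**Lemma 8.** *If $\xi$ and $\xi'$ differ in one coordinate, then*

$$\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi'})\le\theta:=C_1(J/\Gamma+1/\mu),$$

*where $C_1$ does not depend on $c_0$.*

*Proof.* By convexity of total variation, we may condition on the seed and on all other planted gadgets.

Let $Q_i^{z,s}$ be the law of message $i$ when the remaining gadget is $G_i(z,s)$, averaged over the decoys. Let $Q_i$ be the average of these laws over uniform $(z,s)$. Put

$$q_i^{z,s}=\frac{dQ_i^{z,s}}{dQ_i},\qquad f_i(z)=\tfrac12\big(q_i^{z,+}-q_i^{z,-}\big).$$

These functions are bounded because $Q_i$ is a finite mixture. Norms are taken with respect to $Q_i$ or $\bigotimes_iQ_i$. Note that $\|f_i(z)\|_1\le1$.

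Given the location and signs of the remaining gadget, the messages are independent. Signs with parity $\pm1$ have density $1\pm\prod_is_i$ with respect to uniform signs. The two joint densities therefore differ by $2\,\mathbb E_z\bigotimes_if_i(z_{V_i})$, and

$$\mathrm{TV}=\Big\|\mathbb E_z\bigotimes_if_i(z_{V_i})\Big\|_1. \tag{11}$$

**The decoy bound.** This step is the usual data-processing argument for Fisher information. Let $\mathbb E\psi^2\le1$. Under $Q_i$, the remaining gadget and the $H_i$ decoys have independent uniform parameters $(z^l,s^l)$, for $0\le l\le H_i$. The relation is a multiset, so they are exchangeable given the message. By Bayes' rule,

$$\mathbb E_z[\psi(z)f_i(z)]=\mathbb E\big[s^0\psi(z^0)\mid\text{message}\big]=\mathbb E\Big[\frac1{H_i+1}\sum_{l=0}^{H_i}s^l\psi(z^l)\ \Big|\ \text{message}\Big].$$

The summands are independent and centered, so Jensen's inequality gives

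$$\|\mathbb E_z[\psi f_i]\|_2^2\le\frac1{H_i+1}\le\frac{Cj_i}{n_i}. \tag{12}$$

**The privacy bound.** Suppose that $u_i<1$. Changing $(z,s)$ replaces at most $2^kj_i$ rows. By (8) and group privacy, any two of the laws $Q_i^{z,s}$ satisfy the DP inequality with

$$\bar\epsilon_i=2^kj_i\epsilon_i\le2^k,\qquad\bar\delta_i\le Cj_i\delta_i\le Cj_i/n_i.$$

By averaging, the inequality also holds between $Q_i^{z,s}$ and $Q_i$, in both directions. Clipping $q_i^{z,s}$ to $[e^{-\bar\epsilon_i},e^{\bar\epsilon_i}]$ therefore changes it by at most $2\bar\delta_i$ in $L^1$. Define $\bar f_i$ from the clipped densities. Then

$$|\bar f_i|\le\alpha_i:=\sinh\bar\epsilon_i\le Cj_i\epsilon_i,\qquad|\bar f_i|\le|f_i|,\qquad\|f_i(z)-\bar f_i(z)\|_1\le2\bar\delta_i.$$

Clipping preserves (12) up to a constant. To see this, let $U=\mathbb E_z[\psi f_i]$ and $\bar U=\mathbb E_z[\psi\bar f_i]$. Since $\mathbb E|\psi|\le1$,

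$$\|\bar U\|_2^2\le\|\bar U\|_2\|U\|_2+\|\bar U\|_\infty\|\bar U-U\|_1\le\|\bar U\|_2\|U\|_2+2\alpha_i\bar\delta_i.$$

Hence $\|\bar U\|_2^2\le\|U\|_2^2+4\alpha_i\bar\delta_i\le Cj_i/n_i$.

If $u_i=1$, put $\bar f_i=f_i$ and let $\alpha_i$ be any finite bound on it. This $\alpha_i$ will appear with exponent zero.

**Combining the bounds.** Replace $f_i$ by $\bar f_i$ in (11), one factor at a time. All factors have $L^1$ norm at most 1, so the total change is at most $\sum_{i:u_i<1}2\bar\delta_i\le C/\mu$. Next, bound the $L^1$ norm by the $L^2$ norm, and apply Lemma 7 with $\gamma_i=C\sqrt{j_i/n_i}$. By (8),

$$\Big\|\mathbb E_z\bigotimes_i\bar f_i\Big\|_2\le C\prod_i(j_i\epsilon_i)^{1-u_i}(j_i/n_i)^{u_i/2}=\frac{CJ}{\Gamma}.$$

This proves the lemma. ∎

### D.4 Proof of Theorem 4

By (9), we can choose $c_0$ so small that $\theta\le1/10$. Let $w=\min\{P,\lfloor1/(10\theta)\rfloor\}$. Every floor in this expression and in $P$ is taken of a number that is at least 1. So, using (9) again,

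$$w\ge c\min\{T/J,\ \mu,\ \Gamma/J\}\ge\frac c2\cdot\frac{\min\{T,\Gamma\}}J.$$

Let $\xi$ be all ones, and obtain $\xi'$ by flipping $w$ coordinates. Lemma 8 gives $\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi'})\le1/10$. By (10),

$$\beta_\xi-\beta_{\xi'}\ge\frac{2wJ}{3T}\ge\frac c3\min\{1,\Gamma/T\}.$$

Suppose that $\mathrm{CB}(1/3)$ were less than half this gap on all of $\mathcal D(T)$. Consider the test that picks whichever of $\beta_\xi$ and $\beta_{\xi'}$ is closer to $\tilde\beta$. It would be correct with probability at least $0.99\cdot\frac23=0.66$ under each law. This requires total variation at least $0.32$, a contradiction. ∎
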